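# WHEN DOES THE INITIAL LOSS CERTIFY THAT DISTILLATION EVADES CONTAMINATION DETECTION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A student can be distilled on evaluation data without ever triggering a contamination detector. The existing guarantee for this phenomenon assumes independent logits, a Lipschitz score, and a bound on the length of the entire training path. We remove all three assumptions. For any detector and any student whose logits are affine in shared parameters, gradient flow and gradient descent are never flagged if the initial distillation loss is below $\kappa_Q+\kappa_0/2$. Here $\kappa_Q$ and $\kappa_0$ are the KL margins of the teacher and the initial student. This threshold is optimal for every pair of positive margins, already for a Min-K% detector. A Hellinger version covers nonlinear networks with bounded tangent-kernel drift. It also gives a finite checkpoint test that is necessary and sufficient for flows converging to an unflagged teacher. Finally, we bound the number of corpus sequences that are ever flagged by $O(b\log^2(2+b))$, where $b$ is the total loss decrease divided by the per-sequence margin. A matching construction shows that the squared logarithm is necessary.

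## 1 INTRODUCTION

Many contamination detectors flag text on which a language model is unusually confident (Yeom et al., 2018; Shi et al., 2024). Anonymous (2026) observed that such detectors work after hard-label fine-tuning but are close to chance after distillation. Their Theorem 1 offers an explanation. Suppose the initial student $P_0$ and the teacher $Q$ score below the detection threshold by $\rho_0,\rho_Q>0$, and the score is $L_s$-Lipschitz. If the distillation path satisfies

$$L_s\int_0^\infty\|\dot P_u\|_2\,du<\rho_0+\rho_Q,\tag{1}$$

then it is never flagged. Cross-entropy (CE) training, in contrast, is eventually flagged when the one-hot target lies on the detected side.

That paper points out three limitations of its result. The endpoint margins do not guarantee (1). Saved checkpoints cannot verify (1), because they bound the length only from below. And each position has its own free logits, so training on one sequence cannot affect another.

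We replace path length with the decrease in training loss. For shared linear parameters, the KL divergence of a later student from an earlier one is at most twice the loss decrease between them. This gives a certificate that can be evaluated before training. It holds for arbitrary detectors and does not depend on vocabulary size, conditioning, or the smallest token probability. We prove that no larger function of the two margins would work. A companion inequality, valid for every logit path, extends the analysis to nonlinear networks and other optimizers and makes certification from checkpoints possible.

Shared parameters also create an effect that independent logits cannot show. A sequence on which the student already matches the teacher can be pushed across the detection boundary by other sequences and then return. Different sequences can cross at different times. We determine, up to a constant factor, the worst-case number of sequences to which this happens.

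## 2 RELATED WORK

**Distillation and contamination auditing.** The closest result is Theorem 1 of Anonymous (2026), from which we take the problem and the idea of using both endpoint margins. Jagielski et al. (2023) and Borkar et al. (2026) study membership and memorization in distilled models empirically. Zucchet & Linderman (2026) relate student entropy to the distillation loss at stationary points. Shihab et al. (2026) study statistical limits of contamination audits. Our guarantees concern a fixed detector at all training times simultaneously.

**Geometry of optimization paths.** One could try to verify (1) with a general length estimate. However, even for convex quadratics, the worst-case ratio of length to endpoint distance grows with dimension and condition number (Gupta et al., 2021). Benhaim et al. (2026, Lemma C.8) bound the $\ell_1$ length of a softmax flow by $O(\log\log V)$ for a Zipf target on $V$ tokens and uniform initialization. We bound sums of squared increments instead. Our KL inequality is a trajectory analogue of the Pythagorean relation for information projections (Csiszár, 1975). Its sharpness proof draws on two known ideas: planar convex gradient orbits can spiral (Daniilidis et al., 2010), and suitable curves can be realized as convex gradient orbits (Durand-Cartagena & Lemenant, 2019).

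**Maximal inequalities.** The corpus bound uses the dyadic argument of Rademacher (1922) and Menshov (1923), in the superadditive form associated with Móricz (1976). The lower bound uses a Hilbert-transform kernel, as do classical examples for that inequality. What we add is the increment bound for training trajectories and the realization of the extremal behavior by softmax gradient flow at a fixed threshold.

## 3 PRELIMINARIES

**Student and teacher outputs.** The corpus has $N$ sequences, each with $m$ scored positions and fixed prefixes. The logits $Z=(z_{ij})$ give student distributions $p_{ij}=\operatorname{softmax}(z_{ij})$. The teacher distributions $q_{ij}$ are strictly positive. Write $P^i=(p_{i1},\dots,p_{im})$ and $P=(P^1,\dots,P^N)$. Let $E$ collect the one-hot vectors of the observed tokens $x_{ij}$. Define

$$D(P^i\|R^i)=\frac1m\sum_j\mathrm{KL}(p_{ij}\|r_{ij}),\qquad h^2(P^i,R^i)=\frac1m\sum_j\|\sqrt{p_{ij}}-\sqrt{r_{ij}}\|_2^2 .$$

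Without superscripts, $D$ and $h^2$ are summed over $i$. The Hellinger distance $h$ is a metric. The distillation loss is $\mathcal L(Z)=D(Q\|P)$, which is convex in $Z$ with gradient $G=(P-Q)/m$. We write $\mathrm{kl}(a\|b)$ for the KL divergence between Bernoulli distributions.

**Detectors and margins.** A detector is any set $\mathcal D$ of strictly positive outputs, which we call *flagged*. A score $s$ with threshold $\tau$ gives $\mathcal D=\{s\ge\tau\}$. The margins are

$$\kappa_Q=\inf_{R\in\mathcal D}D(Q\|R),\qquad \kappa_0=\inf_{R\in\mathcal D}D(R\|P_0),\qquad \eta(P)=\inf_{R\in\mathcal D}h^2(R,P).\tag{2}$$

**Training runs.** A *run* is a locally Lipschitz path $(Z_u)_{u\ge0}$ or a sequence $(Z_u)_{u\in\mathbb N}$. Its outputs, losses and gradients are $P_u$, $\mathcal L_u$ and $G_u$.

A run is *linear* if $Z=Z_0+\Phi\theta$ for a fixed matrix $\Phi$, and $\theta$ starts at $0$ and follows gradient flow or gradient descent on $f(\theta)=\mathcal L(Z_0+\Phi\theta)$. Step sizes are at most $1/L$, where $L$ is a Lipschitz constant of $\nabla f$. This covers last-layer training and linearized networks, and the student need not be able to represent the teacher. The flow of Anonymous (2026) is the case $N=1$, $\Phi=\sqrt m\,I$.

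**Work and alignment.** For a general run, fix any norm on a subspace $S$ containing all increments of $Z$. Put $\|G\|_*=\max\{\langle G,Y\rangle:Y\in S,\ \|Y\|\le1\}$. In continuous and discrete time respectively, the *work* between $t$ and $u$ is

$$W(t,u)=\int_t^u\|G_v\|_*\|\dot Z_v\|\,dv,\qquad W(t,u)=\sum_{k=t}^{u-1}\max\{\|G_k\|_*,\|G_{k+1}\|_*\}\,\|Z_{k+1}-Z_k\| .$$

For $A\ge1$, the run is *$A$-aligned* if some such norm gives $W(t,u)\le A(\mathcal L_t-\mathcal L_u)$ for all $t\le u$. This is the usual angle condition of optimization (Absil et al., 2005), imposed in logit space with a free choice of norm.

**Proposition 1 (Runs with bounded work).**

1. *Linear runs are $1$-aligned in continuous time and $2$-aligned in discrete time. For affine logits, steepest-descent flow in any parameter norm is $1$-aligned.*
2. *Suppose $\dot Z=-K_uG$ with symmetric $K_u$, and $K\preceq K_u\preceq\beta K$ for a fixed $K\succeq0$ and $\beta\ge1$. Then the run is $\sqrt\beta$-aligned.*
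3. *Let $g$ be a $C^2$ network with surjective Jacobian at $\theta_0$, and let $Z=Z_0+\alpha(g(\theta)-g(\theta_0))$. For all sufficiently large $\alpha$, gradient flow from $\theta_0$ is $2$-aligned.*
4. *For affine logits, consider SGD with conditionally unbiased gradients satisfying $\mathbb E[\|\hat g\|_2^2\mid\text{past}]\le\sigma^2\|\nabla f\|_2^2$, and step size at most $1/(L\sigma^2)$. Then $\mathbb E\,W(0,\infty)\le2(1+\sigma)\mathcal L_0$.*

Part 2 applies to gradient flow on a network with tangent kernel $K_u$, and the condition number of $K$ plays no role. Part 3 is the lazy regime of Chizat et al. (2019). Part 4 uses the strong growth condition (Vaswani et al., 2019). The proof is in Appendix A.2.

## 4 WHY THE INITIAL LOSS SUFFICES

Section 4.1 derives the certificate, Section 4.2 shows that it is optimal, and Section 4.3 turns it into an exact test using checkpoints.

### 4.1 TWO MARGINS, ONE BUDGET

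Loss descent alone rules out detection when $\mathcal L_0<\kappa_Q$, but this ignores how far the student starts from the flagged set. To be flagged, the student must spend some loss to reach that set and still have loss at least $\kappa_Q$ on arrival. The main theorem quantifies the first cost.

**Theorem 1 (Non-detection from the initial loss).** *Let $\mathcal D$ be any detector.*

*(a) Every linear run satisfies*

$$D(P_u\|P_t)\le2(\mathcal L_t-\mathcal L_u)\qquad(t\le u).\tag{3}$$

*It is never flagged if*

$$\mathcal L_0<\kappa_Q+\tfrac12\kappa_0.\tag{4}$$

*(b) Every run satisfies $h^2(P_t,P_u)\le2W(t,u)$. Every $A$-aligned run satisfies*

$$h^2(P_t,P_u)\le(1+A)(\mathcal L_t-\mathcal L_u)\qquad(t\le u),\tag{5}$$

*and is never flagged if $\mathcal L_0<\kappa_Q+\eta(P_0)/(1+A)$.*

*(c) Suppose CE training follows $\dot Z=-K_u(P-E)/m$ for all $u\ge0$, with $K_u\succeq\lambda I$ and $\lambda>0$. Then its outputs converge to $E$. If $\mathcal D=\{s\ge\tau\}$ and $s$ extends continuously to $E$ along this path with $s(E)>\tau$, the CE student is flagged at all sufficiently large times.*

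The proof is in Appendix A.1. For any $\Phi$ of full row rank, parts (a) and (c) separate distillation from CE within the same shared-parameter model. For standard scores, the margins need not be computed exactly.

**Corollary 1 (Conventional scores).** *Let $N=1$. A linear run is never flagged in either of the following cases.*

*(a) The score is $L_s$-Lipschitz on a set containing the trajectory and $Q$, the margins $\rho_0=\tau-s(P_0)$ and $\rho_Q=\tau-s(Q)$ are positive, and*

$$L_s\sqrt{3m\mathcal L_0}<\rho_0+\rho_Q .$$

*(b) The score is average log-probability or Min-K%. With $\operatorname{conf}(P)=m^{-1}\sum_jp_{j,x_j}$, we have $\operatorname{conf}(P_0),\operatorname{conf}(Q)<e^\tau<1$ and*

$$\mathcal L_0<\mathrm{kl}\big(\operatorname{conf}(Q)\,\|\,e^\tau\big)+\tfrac12\,\mathrm{kl}\big(e^\tau\,\|\operatorname{conf}(P_0)\big).\tag{6}$$

For example, take initial confidence $0.5$, teacher confidence $0.6$ and $e^\tau=0.9$. Then (6) certifies every initial loss below $0.49$ nats per token.

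Condition (6) can hold while (1) fails by an arbitrarily large factor, even with independent logits. Take two binary positions whose observed-token probabilities are $(1/2,\varepsilon)$ under $P_0$ and $(3/5,2\varepsilon)$ under $Q$. Use average log-probability with $e^\tau=1/2$. Appendix A.3 proves the corollary and checks that (6) holds here for all small $\varepsilon$. The two sides of (1) are at least $1/(40\varepsilon)$ and $O(\log(1/\varepsilon))$, respectively.

### 4.2 THE CERTIFICATE IS OPTIMAL

The Pythagorean relation suggests the more generous threshold $\kappa_Q+\kappa_0$. With shared parameters, however, the gradient can reverse direction at almost no cost in loss or in gradient norm. This makes (4) the exact worst-case threshold.

**Theorem 2 (Sharpness at every pair of margins).** *For all $a,b,\epsilon>0$, there are a single sequence, strictly positive $P_0$ and $Q$, a matrix $\Phi$ of full row rank, and a Min-K% detector selecting one token, such that*

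$$\kappa_0\ge a,\qquad\kappa_Q\ge b,\qquad\mathcal L_0<b+\tfrac12a+\epsilon,$$

*and distillation by gradient flow is flagged at some finite time.*

The proof is in Appendix A.4.

### 4.3 FINITELY MANY CHECKPOINTS SETTLE THE REMAINING CASES

A particular run can avoid detection even when (4) fails. Inequality (5) controls both the motion between checkpoints and the infinite tail, so such runs can be certified too.

**Theorem 3 (A complete checkpoint certificate).** *An $A$-aligned run is never flagged if there are times $0=u_0<\dots<u_n$ with*

$$(1+A)(\mathcal L_{u_{k-1}}-\mathcal L_{u_k})<\eta(P_{u_{k-1}})+\eta(P_{u_k})\quad(1\le k\le n),\qquad \mathcal L_{u_n}<\kappa_Q+\frac{\eta(P_{u_n})}{1+A}.\tag{7}$$

*Conversely, suppose time is continuous, $P_u\to Q\notin\mathcal D$, and $\mathcal D$ is nonempty and closed among strictly positive outputs. If the run is never flagged, then $\eta_{\min}=\inf_u\eta(P_u)>0$, and (7) holds for some times with $n\le(1+A)\mathcal L_0/\eta_{\min}$.*

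The proof is in Appendix A.5. The endpoint condition (4) is not implied by (1). The checkpoint condition (7) is implied by it for every continuous score, since the independent-logit flow is $1$-aligned and converges to $Q$. Moreover, (7) certifies every other such flow whose path and teacher are unflagged.

## 5 A CORPUS-WIDE GUARANTEE AND ITS LIMITS

On a large corpus, the total loss may exceed the margin of any one sequence. The natural question is then how many sequences an auditor can catch by watching every training step.

### 5.1 COUNTING SEQUENCES THAT ARE EVER FLAGGED

Give sequence $i$ its own detector $\mathcal D_i$, and let $\eta_i=\inf_{R\in\mathcal D_i}h^2(R,P_0^i)$. Let $\Delta=\mathcal L_0-\inf_u\mathcal L_u\le\mathcal L_0$ be the total loss decrease.

**Theorem 4 (Non-detection across a corpus).** *Take $B=2\Delta$ for a linear run, $B=(1+A)\Delta$ for an $A$-aligned run, or $B=2W(0,\infty)$ for an arbitrary run. If $I$ is a set of $k\ge1$ sequences, each flagged at some time, then*

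$$\sum_{i\in I}\eta_i\le B\,\lceil\log_2(k+1)\rceil^2.\tag{8}$$

*In particular, among sequences with $\eta_i\ge\eta>0$, the number ever flagged is $O\big(b\log^2(2+b)\big)$, where $b=B/\eta$ and the implied constant is absolute.*

The proof is in Appendix A.6. No teacher margin is required. For linear and aligned runs, loss that the student cannot remove is not charged. Thus, under linear training with mean loss decrease $\Delta/N=o(\eta/\log^2N)$ and all margins at least $\eta$, all but a vanishing fraction of the corpus stays unflagged forever.

### 5.2 THE SQUARED LOGARITHM AND THE ALIGNMENT FACTOR ARE NECESSARY

At any single time, Theorem 1 allows at most $b$ flagged sequences with margin at least $\eta$. Watching the whole trajectory can reveal a factor of order $\log^2b$ more.

**Theorem 5 (Matching lower bounds).** *Take $m=1$, a binary vocabulary and a uniform teacher, and flag a sequence when its observed token has probability at least $3/4$. For every $k\ge2$, each of the following settings has a corpus on which gradient flow flags $k$ sequences that start exactly at the teacher's prediction:*

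*(a) affine logits with $\Phi$ of full row rank and $\mathcal L_0\le300\,k/\log^2k$;*

*(b) a smooth one-parameter model with $\mathcal L_0=2$, whose run is $O(k)$-aligned.*

The proof is in Appendix A.7. These sequences have the fixed margin $\eta_i=2-2\cos(\pi/12)>1/15$. Part (a) therefore matches (8) up to an absolute constant. Part (b) shows that the dependence on $A$ is optimal up to logarithms. It also shows that, for unrestricted networks, the loss and margins alone cannot bound the number of flagged sequences.

## 6 CONCLUSION

Non-detection under distillation can be certified without knowing the length of the training path. For shared linear parameters, the optimal initial-loss threshold is $\kappa_Q+\kappa_0/2$. For large $b$, the worst-case number of sequences ever flagged has order $b\log^2b$. The work inequality carries these guarantees, with Hellinger margins, to aligned nonlinear training.

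The results concern fixed prefixes. The a priori bounds on work are for the forward-KL objective. For other objectives, such as Jensen–Shannon distillation, Theorem 4 still holds, but the work must be bounded separately. We make no claim about the alignment constant of practical language-model training.

## A COMPLETE PROOFS

We first prove the increment inequalities and then follow the order of the main text. Throughout, $|\cdot|$ is the Euclidean norm.

### A.1 NON-DETECTION FROM THE INITIAL LOSS

We prove Theorem 1.

**Step 1: express KL through the loss.** The Bregman divergence of log-sum-exp at $z$, based at $z'$, is $\mathrm{KL}(\operatorname{softmax}z'\,\|\operatorname{softmax}z)$. The loss is $1/m$ times a sum of log-sum-exp terms, plus an affine function. Hence, for any two times in either order,

$$D(P_u\|P_t)=\mathcal L_t-\mathcal L_u+\langle G_u,Z_u-Z_t\rangle.\tag{9}$$

For a linear run, put $g_u=\nabla f(\theta_u)=\Phi^\top G_u$. The last term of (9) is then $\langle g_u,\theta_u-\theta_t\rangle$.

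**Step 2: treat gradient flow.** Convexity gives $\frac{d}{du}|g_u|^2=-2g_u^\top\nabla^2f(\theta_u)g_u\le0$. For $t\le u$ it follows that

$$\langle g_u,\theta_u-\theta_t\rangle\le\int_t^u|g_u||g_v|\,dv\le\int_t^u|g_v|^2dv=\mathcal L_t-\mathcal L_u .$$

With (9), this proves (3).

**Step 3: treat gradient descent.** A convex function with $L$-Lipschitz gradient satisfies

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}|\nabla f(x)-\nabla f(y)|^2$$

(Nesterov, 2004, Theorem 2.1.5). Take $x=\theta_k$ and $y=\theta_{k+1}=\theta_k-\gamma_kg_k$, where $0<\gamma_k\le1/L$. This gives

$$\mathcal L_k-\mathcal L_{k+1}\ge\tfrac{\gamma_k}2\big(|g_k|^2+|g_{k+1}|^2\big)\ge\gamma_k|g_k||g_{k+1}|.\tag{10}$$

Adding the smooth convex inequality to its version with $x$ and $y$ exchanged gives $\langle g_k-g_{k+1},g_k\rangle\ge|g_k-g_{k+1}|^2$. Thus $|g_{k+1}|^2\le\langle g_k,g_{k+1}\rangle$, so gradient norms do not increase. Therefore

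$$\langle g_u,\theta_u-\theta_t\rangle\le\sum_{k=t}^{u-1}\gamma_k|g_k||g_{k+1}|\le\mathcal L_t-\mathcal L_u,$$

which again proves (3).

**Step 4: treat arbitrary runs.** Choose a time $v$ between $t$ and $u$, inclusive, that minimizes $\|G_v\|_*$. By this choice,

$$|\langle G_v,Z_v-Z_t\rangle|\le W(t,v),\qquad|\langle G_v,Z_v-Z_u\rangle|\le W(v,u).$$

For strictly positive distributions $r,p,p'$, Jensen's inequality gives

$$\mathrm{KL}(r\|p)+\mathrm{KL}(r\|p')\ge-2\log\sum_y\sqrt{p_yp'_y}\ge2-2\sum_y\sqrt{p_yp'_y}=|\sqrt p-\sqrt{p'}|^2 .$$

Apply this at every position, with $r$ taken from $P_v$, and use (9) twice:

$$h^2(P_t,P_u)\le D(P_v\|P_t)+D(P_v\|P_u)\le W(t,u)+(\mathcal L_t-\mathcal L_v)+(\mathcal L_u-\mathcal L_v).\tag{11}$$

The absolute change in loss over any interval is at most the work on that interval. In continuous time this is the chain rule. In discrete time, convexity places $\mathcal L_{k+1}-\mathcal L_k$ between $\langle G_k,Z_{k+1}-Z_k\rangle$ and $\langle G_{k+1},Z_{k+1}-Z_k\rangle$. So (11) is at most $2W(t,u)$.

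For an aligned run, $W\ge0$ forces $\mathcal L_t\ge\mathcal L_v\ge\mathcal L_u$, and (11) gives (5).

**Step 5: exclude a flagged output.** If $P_u\in\mathcal D$ on a linear run, then (3) gives

$$\mathcal L_0\ge D(Q\|P_u)+\tfrac12D(P_u\|P_0)\ge\kappa_Q+\tfrac12\kappa_0,$$

contradicting (4). The same argument with (5) completes part (b).

**Step 6: show that CE reaches the hard target.** Let $\ell=-\sum_{ij}\log p_{ij,x_{ij}}$, so that $\nabla_Z\ell=P-E$. We have $\sum_{ij}(1-p_{ij,x_{ij}})\ge1-\prod_{ij}p_{ij,x_{ij}}=1-e^{-\ell}$. By Cauchy–Schwarz,

$$\dot\ell\le-\frac\lambda m|P-E|^2\le-\frac{\lambda}{Nm^2}(1-e^{-\ell})^2 .$$

Hence $\ell\to0$ and $P_u\to E$. Under the continuity assumption, $s(P_u)\to s(E)>\tau$. ∎

### A.2 RUNS WITH BOUNDED WORK

We prove Proposition 1.

**Step 1: affine logits.** Given a parameter norm, equip $S=\operatorname{range}\Phi$ with the quotient norm $\|Y\|=\min\{\|\theta\|:\Phi\theta=Y\}$. Then $\|\Phi\theta\|\le\|\theta\|$, and $\|G\|_*$ is the dual norm of $\nabla f$.

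A steepest-descent flow satisfies $-\dot f=\|\nabla f\|_*\|\dot\theta\|$, so it is $1$-aligned. A gradient step has work at most $\gamma_k|g_k|^2$, which is at most $2(\mathcal L_k-\mathcal L_{k+1})$ by (10).

**Step 2: drifting kernels.** All $K_u$ have the same range $S$ as $K$. Use the norm on $S$ whose dual is $\|X\|_*=(X^\top KX)^{1/2}$. Then $\|G\|_*^2\le G^\top K_uG=-\dot{\mathcal L}$. For every $X$,

$$\langle X,\dot Z\rangle^2\le(X^\top K_uX)(G^\top K_uG)\le\beta\|X\|_*^2(-\dot{\mathcal L}).$$

Thus $\|\dot Z\|^2\le\beta(-\dot{\mathcal L})$, and so $\|G\|_*\|\dot Z\|\le\sqrt\beta\,(-\dot{\mathcal L})$.

**Step 3: lazy networks.** Let $J$ be the Jacobian of $g$, and put $K=J(\theta_0)J(\theta_0)^\top\succ0$. Choose a closed ball around $\theta_0$ on which $K/2\preceq JJ^\top\preceq2K$.

Since $Q$ is strictly positive, $\mathcal L\le\mathcal L_0$ forces all student probabilities to be at least some $\varepsilon>0$ independent of $\alpha$. The bound $\mathrm{KL}\le\chi^2$ then gives $\mathcal L\le m|G|^2/\varepsilon$. While the flow is in the ball, the parameter loss $f$ therefore satisfies $|\nabla f|^2\ge c\alpha^2f$, with $c>0$ independent of $\alpha$.

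As long as $f>0$, this gives $-\frac d{du}2\sqrt f\ge\alpha\sqrt c\,|\dot\theta|$. The parameters thus travel at most $2\sqrt{\mathcal L_0/c}/\alpha$. For large $\alpha$ they never leave the ball, and Step 2 applies with $\beta=4$.

**Step 4: stochastic gradients.** Use the Euclidean quotient norm. A step of size $\gamma$ has work at most $\gamma|\hat g_k|(|g_k|+L\gamma|\hat g_k|)$. Its conditional expectation is at most $\gamma(1+\sigma)|g_k|^2$. By smoothness, the conditional expected loss decrease is at least $\gamma|g_k|^2/2$. Summing over steps proves the claim. ∎

### A.3 CONVENTIONAL SCORES

We prove Corollary 1 and check the example that follows it.

**Step 1: Lipschitz scores.** Since $p-q$ sums to zero, $\|p-q\|_\infty\le\frac12\|p-q\|_1$. Pinsker's inequality then gives $|p-q|^2\le\frac12\|p-q\|_1^2\le\mathrm{KL}(p\|q)$.

Put $a=|P_u-P_0|$ and $b=|P_u-Q|$. By (3), $a^2/2+b^2\le m\mathcal L_0$, so Cauchy–Schwarz gives $a+b\le\sqrt{3m\mathcal L_0}$. A flagged output would require $\rho_0+\rho_Q\le L_s(a+b)$, which the hypothesis excludes.

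**Step 2: likelihood scores.** Min-K% is at most average log-probability, which is at most $\log\operatorname{conf}(P)$ by Jensen's inequality. Every flagged output therefore has confidence at least $e^\tau$.

Data processing and joint convexity give $D(P\|R)\ge\mathrm{kl}(\operatorname{conf}(P)\|\operatorname{conf}(R))$. Bernoulli KL increases when either argument moves away from the other. So the right side of (6) is at most $\kappa_Q+\kappa_0/2$, and Theorem 1(a) applies. ∎

**Step 3: the example.** As $\varepsilon\to0$, the left side of (6) tends to $\frac12\mathrm{kl}(0.6\|0.5)<0.011$. The first term on the right tends to $\mathrm{kl}(0.3\|0.5)>0.08$.

Each observed-token probability obeys $\dot p=2p(1-p)(q-p)$. The first converges at rate at least $0.48$, and the second at rate at most $4\varepsilon$. For small $\varepsilon$, the second position therefore dominates as $u\to\infty$, and

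$$L_s\ge\lim_{u\to\infty}\frac{|s(P_u)-s(Q)|}{|P_u-Q|}=\frac1{4\sqrt2\,\varepsilon}.$$

The path has length at least $\sqrt2/10$, so the left side of (1) is at least $1/(40\varepsilon)$. Both score margins are $O(\log(1/\varepsilon))$.

### A.4 SHARPNESS OF THE CERTIFICATE

We prove Theorem 2. Fix $\epsilon'\in(0,1/2)$ with $a/(2-3\epsilon')+(1+\epsilon')b<a/2+b+\epsilon$.

**Step 1: build a convex flow that reverses direction.** Let $n\ge3$ and $r=\cos^2(\pi/n)$, and put

$$v_k=r^k\big(\cos(k\pi/n),\,\sin(k\pi/n)\big),\qquad0\le k\le n .$$

Let $\xi:[0,T]\to\mathbb R^2$ start at $0$ and have velocity $v_k$ on consecutive closed intervals $I_k$ of length $\delta^k$, where $0<\delta<1/2$. Set $F(u)=\int_u^T|\dot\xi|^2$. Let $\ell_k$ be the affine function with gradient $-v_k$ such that $\ell_k(\xi(u))=F(u)$ on $I_k$.

On $I_j$, the derivative of $F-\ell_k\circ\xi$ is $\langle v_k,v_j\rangle-|v_j|^2$. This is negative for $j<k$. For $j=k+1$ it equals $r^{2k+1}(\cos(\pi/n)-r)>0$. On later intervals it is at least $-2$, and those intervals have total length at most $2\delta^{k+2}$. For small $\delta$, it follows that $F>\ell_k\circ\xi$ outside $I_k$, for every $k$.

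Add the constant function $\ell_*=-\delta$, and let $\phi$ be the maximum of these $n+2$ affine functions. Then $\phi\circ\xi=F$, and $-\dot\xi$ is a subgradient of $\phi$ at $\xi$ almost everywhere. At $\xi(T)$, only $\ell_n$ attains the maximum. As $\delta\to0$,

$$\phi(0)-\ell_*=F(0)+\delta\to1,\qquad\phi(0)-\ell_n(0)=F(0)-\langle v_n,\xi(T)\rangle\to1+r^n .$$

Since $r^n\to1$ as $n\to\infty$, we can fix $n$ and then $\delta$ so that

$$\phi(0)-\ell_n(0)>(2-\epsilon')(\phi(0)-\ell_*).\tag{12}$$

**Step 2: realize the flow at one softmax position.** Fix $\nu\in(1-\epsilon',1)$ with $\mathrm{kl}(\frac12\|\nu)>4b$. Use the vocabulary $\{0,\dots,n,*\}$, the observed token $n$, and logits $z_y=M\ell_y(\theta)$. For now, let the teacher be the point mass on $*$. The loss is $M(\phi_M+\delta)$, where

$$\phi_M=\frac1M\log\sum_ye^{M\ell_y},\qquad0\le\phi_M-\phi\le\frac{\log(n+2)}M .$$

After rescaling time, the parameters solve $\dot\theta=-\nabla\phi_M(\theta)$ with $\theta(0)=0$. Convexity of $\phi_M$ and $\phi$ gives

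$$\frac12\frac d{du}|\theta-\xi|^2\le\phi_M(\xi)-\phi_M(\theta)+\phi(\theta)-\phi(\xi)\le\frac{\log(n+2)}M .$$

So $\theta(T)\to\xi(T)$ as $M\to\infty$, and the probability of token $n$ at that time tends to one.

Let $d_1$ be the initial loss at this position and $p_\circ$ the initial probability of token $n$. Then $d_1/M\to\phi(0)-\ell_*$ and $M^{-1}\log(1/p_\circ)\to\phi(0)-\ell_n(0)$. Also $\mathrm{kl}(\nu\|p_\circ)\ge\nu\log(1/p_\circ)-\log2$. Using (12), we can fix $M$ so large that the probability of token $n$ exceeds $\nu$ at a finite time and

$$p_\circ<\nu,\qquad\mathrm{kl}(\nu\|p_\circ)>\max\{4a,\,(2-3\epsilon')d_1\}.\tag{13}$$

These inequalities are strict, and ODE solutions depend continuously on parameters over finite times. They therefore survive a small perturbation that makes the teacher strictly positive.

**Step 3: set both margins.** Choose $\nu'\in(\nu,1)$ with $d_2:=\mathrm{kl}(\frac12\|\nu')<(1+\epsilon')\mathrm{kl}(\frac12\|\nu)$. Form a sequence with three kinds of position:

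- A fraction $\alpha_1$ are copies of the position in Step 2, all sharing $\theta$.
- A fraction $\alpha_2$ have constant logits. The observed token has student probability $\nu'$ and teacher probability $1/2$. Both models spread their remaining mass uniformly.
- The rest have constant logits, agree with the teacher, and give the observed token probability $\nu'$.

Take rational $\alpha_1$ and $\alpha_2$ just above $a/\mathrm{kl}(\nu\|p_\circ)$ and $b/\mathrm{kl}(\frac12\|\nu)$. Both of these ratios are below $1/4$.

Flag an output when $\min_jp_{j,x_j}\ge\nu$. Data processing on the first kind of position gives $\kappa_0\ge a$, and on the second kind it gives $\kappa_Q\ge b$. By (13), for $\alpha_1,\alpha_2$ close enough to those ratios,

$$\mathcal L_0=\alpha_1d_1+\alpha_2d_2<\frac a{2-3\epsilon'}+(1+\epsilon')b<\frac a2+b+\epsilon .$$

The flow is a time change of the one in Step 2. At some finite time, every observed-token probability strictly exceeds $\nu$.

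Finally, replace $\Phi$ by $[\Phi\ \ \zeta I]$. This gives full row rank and changes neither $P_0$ nor the margins. For small $\zeta>0$, the crossing persists by continuous dependence. ∎

### A.5 THE CHECKPOINT CERTIFICATE

We prove Theorem 3.

**Step 1: sufficiency.** Suppose $P_u\in\mathcal D$ with $u_{k-1}\le u\le u_k$. Applying (5) on each side of $u$ gives

$$\eta(P_{u_{k-1}})+\eta(P_{u_k})\le(1+A)(\mathcal L_{u_{k-1}}-\mathcal L_{u_k}),$$

contradicting (7). Times after $u_n$ are covered by Theorem 1(b), applied to the run started at $u_n$.

**Step 2: necessity.** The trajectory together with $Q$ is compact and disjoint from the closed set $\mathcal D$. The continuous function $\eta$ is positive on this compact set, so $\eta_{\min}>0$.

Put $n=\lfloor(1+A)\mathcal L_0/\eta_{\min}\rfloor$. The loss decreases continuously to zero, so we can choose $u_k$ with $\mathcal L_{u_k}=\mathcal L_0(1-k/(n+1))$. Each successive decrease, and also $\mathcal L_{u_n}$, equals $\mathcal L_0/(n+1)<\eta_{\min}/(1+A)$. This gives (7). ∎

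### A.6 THE CORPUS BOUND

We prove Theorem 4.

**Step 1: order the detections.** Enumerate $I$ as $i_1,\dots,i_k$, with detection times $t_1\le\dots\le t_k$, and put $t_0=0$. Write $P[l]=P_{t_l}$. By Theorem 1(b), the squared Hellinger increments of the corpus over any non-overlapping time intervals sum to at most $B$. For linear runs, use (3) and the standard inequality $h^2\le D$ instead.

**Step 2: chain dyadically.** Let $r=\lceil\log_2(k+1)\rceil$. For $1\le l\le k$, put $l_a=2^a\lfloor l/2^a\rfloor$, so that $l_0=l$ and $l_r=0$. Either $l_{a+1}=l_a$, or these are consecutive multiples of $2^a$. The sequences $i_l$ are distinct, so for each $a$,

$$\sum_{l=1}^kh^2\big(P^{i_l}[l_{a+1}],P^{i_l}[l_a]\big)\le\sum_{1\le j\le k/2^a}h^2\big(P[(j-1)2^a],P[j2^a]\big)\le B .$$

The triangle inequality and Cauchy–Schwarz give

$$\eta_{i_l}\le h^2\big(P^{i_l}[0],P^{i_l}[l]\big)\le r\sum_{a=0}^{r-1}h^2\big(P^{i_l}[l_{a+1}],P^{i_l}[l_a]\big).$$

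Summing over $l$ proves (8).

**Step 3: solve for the count.** If $k\ge1$ flagged sequences have margin at least $\eta$, then $k\le b(1+\log_2k)^2$. Since $(1+\log_2k)^2=O(\sqrt k)$, we get $k=O(b^2)$. Substituting this into the logarithm gives $k=O(b\log^2(2+b))$. ∎

### A.7 THE CORPUS LOWER BOUNDS

We prove Theorem 5. Steps 1–5 give part (a), and Step 6 gives part (b). Give each sequence logits $(w,-w)$, with the first token observed. Its loss is $\log\cosh w\le w^2/2$, with derivative $\tanh w$. It is flagged exactly when $\tanh w\ge1/2$.

**Step 1: define a travelling peak.** Put $H=\sum_{j=1}^k1/j\ge\log k$ and

$$c(i)=\frac1H\sum_{|i|<j\le k}\frac1j\qquad(i\in\mathbb Z).$$

Then $c$ is even, $c(0)=1$, and $c(i)=0$ for $|i|\ge k$. Moreover,

$$\sum_ic(i)^2\le\frac2{H^2}\sum_{j,j'\le k}\frac{\min(j,j')}{jj'}\le\frac{4k}{H^2}.\tag{14}$$

For $0\le l\le n:=2k$, let $c_l=c(\cdot-l)$ and $g_l=\tanh c_l$, viewed as vectors indexed by $\{-k,\dots,3k\}$. Let $C$ and $\Gamma$ have columns $c_l-c_{l-1}$ and $g_l-g_{l-1}$, for $1\le l\le n$. Both profiles are even, so $\langle g_l,c_{l'}\rangle$ depends only on $|l-l'|$. Hence $\Gamma^\top C$ is symmetric.

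**Step 2: bound the increment matrices.** We claim that $C$ and $\Gamma$ have operator norm at most $\mu:=9/H$. Each is a submatrix of a convolution operator on $\ell^2(\mathbb Z)$. Its kernel takes the value $\alpha_j/(jH)$ at $j-1$ and the opposite value at $-j$, for $1\le j\le k$.

For $C$, we have $\alpha_j=1$. For $\Gamma$, $\alpha_j$ is the chord slope of $\tanh$ on $[c(j),c(j-1)]$. In both cases $0\le\alpha_1\le\dots\le\alpha_k\le1$, by concavity of $\tanh$ on $[0,\infty)$. The Fourier multiplier has modulus

$$\frac2H\Big|\sum_{j=1}^k\alpha_j\frac{\sin((j-\frac12)\omega)}j\Big| ,$$

and it suffices to consider $0<\omega\le\pi$.

Every sum of $\sin((j-\frac12)\omega)/j$ over consecutive positive indices has modulus at most $1+\pi$. Indeed, the terms with $j\le1/\omega$ contribute at most $1$. For the remaining terms, use

$$\sum_{j=1}^J\sin((j-\tfrac12)\omega)=\frac{\sin^2(J\omega/2)}{\sin(\omega/2)}\in[0,\pi/\omega].$$

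Summation by parts with the decreasing weights $1/j<\omega$ bounds their contribution by $\pi$.

Finally, $(\alpha_j)$ is a nonnegative combination, of total weight at most one, of indicators of intervals $\{J,\dots,k\}$. The multiplier is therefore at most $2(1+\pi)/H<\mu$.

**Step 3: make the peaks successive minimizers.** Define the symmetric matrix

$$X=(2\mu^2I-\Gamma^\top C)^{1/2},\qquad\mu I\preceq X\preceq\sqrt3\,\mu I .$$

Define vectors in $\mathbb R^n$ by $a_n=-X^{-1}C^\top g_n$ and $a_{l-1}=a_l-Xe_l$. By (14) and $|g_n|\le|c_n|$,

$$|a_0|\le|g_n|+\sqrt3\,\mu\sqrt n\le(2+9\sqrt6)\sqrt k/H .$$

Consider the smooth, strictly convex, coercive function

$$f(w,a)=\sum_{i=-k}^{3k}\log\cosh w_i+\tfrac12|a|^2,$$

and the points $y_l=(c_l,a_l)$. Then $\nabla f(y_l)=(g_l,a_l)$ and $f(y_0)\le300k/H^2$. For all $1\le l,l'\le n$, the definitions give

$$\langle\nabla f(y_n),y_{l'}-y_{l'-1}\rangle=(C^\top g_n+Xa_n)_{l'}=0,$$

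$$\langle\nabla f(y_l)-\nabla f(y_{l-1}),y_{l'}-y_{l'-1}\rangle=(\Gamma^\top C+X^2)_{ll'}=2\mu^2\,\mathbf 1\{l=l'\}.$$

Telescoping backward from $n$ shows that $\nabla f(y_l)$ is orthogonal to $S_l=\operatorname{span}\{y_{l'}-y_{l'-1}:l'\le l\}$. Thus $y_l$ is the unique minimizer of $f$ on $y_0+S_l$.

**Step 4: visit every peak with one fixed kernel.** If $K\succeq0$ has range $S_l$, the flow $\dot y=-K\nabla f(y)$ from $y_0$ converges to $y_l$. This is because it is a gradient flow of a strictly convex coercive function on $y_0+S_l$.

Let $U_l=\{\tanh w_l>1/2\}$, an open set containing $y_l$. We construct matrices $K_l\succeq0$ with range $S_l$ whose flows visit $U_1,\dots,U_l$. Start with $K_0=0$ and set

$$K_l=K_{l-1}+\delta_l(y_l-y_{l-1})(y_l-y_{l-1})^\top .$$

For small $\delta_l>0$, the finitely many earlier visits persist by continuous dependence. The new flow converges to $y_l$, so it also visits $U_l$. Let $K=K_n$.

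**Step 5: realize the flow as distillation.** Parameterize $(w,a)=y_0+K^{1/2}\theta$. Include one sequence with logits $(w_i,-w_i)$ for each $i$. For each coordinate $a^{(j)}$ of $a$, include $M$ sequences with logits $\pm a^{(j)}/\sqrt M$.

The total loss of those $M$ sequences is $M\log\cosh(a^{(j)}/\sqrt M)$. It is at most $(a^{(j)})^2/2$ and converges to that function in $C^2$ on compact sets as $M\to\infty$. So $\mathcal L_0\le f(y_0)\le300k/\log^2k$, and for large $M$ the distillation flow still visits every $U_l$.

The sequences indexed by $k+1,\dots,2k$ start at $w_i=0$, which is the teacher's prediction, and each is flagged at some time. Appending $\zeta I$ to $\Phi$, as in Appendix A.4, gives full row rank. This proves part (a).

**Step 6: the nonlinear example.** The map $w\mapsto\operatorname{sign}(w)\sqrt{2\log\cosh w}$ is a smooth increasing diffeomorphism of $\mathbb R$. Let $\psi$ be its inverse. Then $\psi(x)\ge x$ for $x\ge0$, and $\psi'$ is bounded on $[-2,2]$.

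Choose a smooth curve $\sigma$ on the unit sphere of $\mathbb R^{k+1}$, with speed $O(k)$, that has $\sigma(0)=e_1$ and visits $e_2,\dots,e_{k+1}$ during $[0,1/2]$. Quarter circles traversed with smooth stops will do. Put

$$x(\theta)=2e^{-\theta}\sigma(\theta),\qquad w_i(\theta)=\psi(x_i(\theta)).$$

The loss is $|x|^2/2=2e^{-2\theta}$, so gradient flow from $\theta=0$ traverses $[0,\infty)$. At the visit to $e_i$, we have $w_i\ge2e^{-1/2}>1$, so sequence $i$ is flagged. All sequences except the first start at the teacher's prediction.

Use the Euclidean norm of $w$ to define work. Then $\|G\|_*=|\tanh w|=O(|x|)$ and $|dw/d\theta|=O(k|x|)$, while $-d\mathcal L/d\theta=|x|^2$. The run is therefore $O(k)$-aligned. ∎
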